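# Bins Are Necessary: Inner Product Estimators from One Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

One random permutation can be used to sample $N$ nonzeros of a binary vector in two standard ways. Bottom-$N$ sampling keeps the $N$ smallest. One permutation hashing cuts the permuted space into $N$ bins and keeps the smallest in each. Bins were introduced because search and linear learning need estimators that are inner products, and the usual bottom-$N$ estimator is not one. We ask whether some other feature map could do without them.

None can. We prove that an unbiased, unit-norm feature map of a bottom-$N$ sample is essentially a function of the smallest element alone. On sparse data, its variance for the resemblance $R$ is at least $R(1-R)-o(1)$, which is that of a **single** minwise hash. More generally, suppose that $r$ elements are kept in each of $k$ bins, $N=kr$, and the bias may be as large as $\epsilon$. Then the best worst-case mean squared error of an inner product estimator is of exact order $\min\{r,\log(N+1/\epsilon)\}/N$. Without the inner product requirement, $O(1/N)$ is attainable for every $k$ and $r$.

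For the cosine similarity the loss is exponential, and bins do not help. The best inner product estimator has mean squared error of exact order $1/\log^4 N$, although the same sample admits an estimator with error $4/N$.

## 1 Introduction

Minwise hashing [3, 4] compresses a set to a few sampled elements, from which similarities can be estimated. When the estimate is an inner product of two feature vectors, the compressed data can be passed directly to a linear solver [13]. This paper determines how much accuracy that requirement costs.

### 1.1 Minwise Hashing

Let $S_1,S_2$ be nonempty subsets of $\Omega=\{0,\dots,D-1\}$. Write $f_i=|S_i|$, $a=|S_1\cap S_2|$ and $f=|S_1\cup S_2|$. Their *resemblance* and *cosine* are
$$R=\frac af,\qquad \rho=\frac{a}{\sqrt{f_1f_2}}.$$
For a uniformly random permutation $\pi$ of $\Omega$, the indicator
$$I=1\{\min\pi(S_1)=\min\pi(S_2)\}$$
has mean $R$ and variance $R(1-R)$. It is the inner product of two standard basis vectors.

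### 1.2 Sampling with One Permutation

Assume that $k$ divides $D$, and cut $\Omega$ into $k$ intervals of equal length, called bins. For $X\subseteq\Omega$, let $\mathrm{sk}(X)$ consist of the $r$ smallest elements of $X$ in each bin, or all of them if there are fewer. The **$(k,r)$ scheme** stores $\mathrm{sk}(\pi(S))$, which has at most $N=kr$ elements.

For example, let $D=16$ and $\pi(S)=\{1,2,6,9,11,14\}$.

| $(k,r)$ | Stored sample | Name |
|---|---|---|
| $(1,4)$ | $\{1,2,6,9\}$ | bottom-$N$ sampling [4, 11] |
| $(2,2)$ | $\{1,2,9,11\}$ | |
| $(4,1)$ | $\{1,6,9,14\}$ | one permutation hashing [12] |

### 1.3 Our Question: Are the Bins Necessary?

Li, Owen and Zhang [12] chose $r=1$ because bottom-$N$ samples are not aligned: a common element can be first in one sample and tenth in the other. This explains why the usual estimator is not an inner product. It does not exclude a better encoding with real weights, many dimensions or extra randomness. Such an encoding seems plausible, since $R$ and $\rho$ are themselves positive semidefinite kernels.

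We therefore ask for the most accurate inner product estimator that can be computed from the $(k,r)$ scheme.

### 1.4 Summary of the Results

- **Without bins, $N$ samples are worth one.** An unbiased unit-norm feature map of a bottom-$N$ sample reports a similarity of nearly 1 whenever the two minima agree (Theorem 1).
- **Bias buys back the other samples, up to a logarithm.** With bias $\epsilon$, the effective sample size of the $(k,r)$ scheme is of order $\max\{k,\ N/\log(N+1/\epsilon)\}$ (Theorem 2). Thus the rate $1/N$ is attained only when $r$ is bounded.
- **Sampled features approximate the cosine very slowly.** The optimal mean squared error is of order $1/\log^4N$ (Theorem 3). The lower bound also covers $N$ independent permutations.

### 1.5 Related Work

The failure of alignment is discussed in [12], and again by Dahlgaard, Knudsen, Rotenberg and Thorup [6] and by Shrivastava [14]. These discussions concern the standard encodings. We know of no earlier lower bound that covers all feature maps.

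The closest rigidity result is due to Broder and Mitzenmacher [5]. They show that a sampling scheme which estimates resemblance by testing samples for equality yields an equivalent min-wise independent family. Our lower bounds allow arbitrary real features, and Theorem 2 also allows bias.

Densification [14, 15] converts a one permutation sample into unbiased aligned hashes. Our construction in Sec. 4 applies that idea to randomly refined bins, and its simplest case is implicit in [14]. Fast similarity sketching [7] and SuperMinHash [10] draw further hash values for the elements of the original set, so they are not functions of a $(k,r)$ sample.

Bessa et al. [1] and Daliri et al. [8] show that coordinated samples estimate inner products of sparse vectors more accurately than linear sketches do. Their estimators divide by the smaller of two sampling weights. Sec. 6 shows that no feature map of such samples comes close to this accuracy, even for binary vectors.

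Our lower bounds use three classical tools: approximation by polynomials with only high powers, as in Müntz's theorem [2]; the Efron–Stein decomposition [9]; and the Cramér–Rao argument. We prove the forms that we need.

## 2 Inner Product Estimators for Search and Learning

### 2.1 Definitions

An **inner product estimator** has the form
$$\hat R=\big\langle\varphi(\mathrm{sk}(\pi S_1),f_1),\ \varphi(\mathrm{sk}(\pi S_2),f_2)\big\rangle .$$
Here $\varphi$ is a random map into a Euclidean space of any dimension. It may depend on $\pi$ and on further shared randomness. Equivalently, the matrix of all pairwise estimates is always positive semidefinite. This class contains the feature maps used in linear learning. It also contains the collision frequencies of hash functions used in search.

The estimator is *normalized* if $\|\varphi\|=1$, and *size-free* if $\varphi$ ignores its second argument.

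The *type* of a pair is $(f_1,f_2,a)$. Expectations are taken over the scheme and over a uniformly random pair of the given type. If $\varphi$ is independent of $\pi$, as in all our constructions, every pair of that type has the same error distribution. In general, our lower bounds hold for the worst pair of the type.

The *bias* is the maximum of $|E\hat R-R|$ over all types, and *unbiased* means that it is zero. The *worst-case MSE* is the maximum of $E(\hat R-R)^2$. Logarithms are natural unless marked, and $\asymp$ denotes equality up to absolute constant factors.

### 2.2 An Unrestricted Estimator and Its Variance

Let $X=\pi(S_1)$, $Y=\pi(S_2)$ and $U=\mathrm{sk}(X\cup Y)$. Then $U=\mathrm{sk}(\mathrm{sk}(X)\cup\mathrm{sk}(Y))$, and an element of $U$ lies in $X$ exactly when it lies in $\mathrm{sk}(X)$. So the two samples determine
$$\hat R_U=\frac{|U\cap X\cap Y|}{|U|}.$$
For $k=1$ this is the usual bottom-$N$ estimator. For $r=1$ it is the estimator $\hat R_{mat}$ of [12].

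**Lemma 1.** $E\hat R_U=R$ and $\mathrm{Var}(\hat R_U)\le R(1-R)/N$.

**Proof:** See Appendix A. □

Thus every $(k,r)$ scheme holds enough information for the rate $1/N$. The losses below come entirely from the inner product requirement.

### 2.3 Reduction to Deterministic Features

Regard the random vector $\varphi(\mathrm{sk}(X),|X|)$ as one element $\phi(X)$ of the Hilbert space of square integrable random vectors. It is square integrable whenever the bias is finite, as one sees by taking $S_1=S_2$.

For a uniformly random pair of a given type, $(X,Y)$ is uniform of that type and independent of $(\pi,\varphi)$. Hence
$$K(X,Y):=\langle\phi(X),\phi(Y)\rangle=E(\hat R\mid X,Y).$$
So $K$ has the same mean as $\hat R$ and no larger MSE. It is normalized or size-free whenever $\hat R$ is. We use $\phi$ for the lower bounds on resemblance, and we set $\phi(\emptyset)=0$.

## 3 Theoretical Analysis of the Scheme with One Bin

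The main idea is to add random elements to a set. Unbiasedness fixes the inner products between the features of the enlarged sets, and so ties them to the feature of the original set. But the added elements push most of the original ones out of the sample.

### 3.1 Padding a Set with Random Elements

For $0\le\lambda\le1$, let $W_\lambda$ contain each position of $\Omega$ independently with probability $1-\lambda$. Define
$$T_\lambda\phi(X)=E\,\phi(X\cup W_\lambda),\qquad\text{so that } T_1\phi=\phi .$$
Let $e_0,\dots,e_{D-1}$ be orthonormal, and put $e_D=0$ and $\min\emptyset=D$. The feature map of a single minwise hash is $\Phi(X)=e_{\min X}$. With $\mu=\min X$, we have
$$T_\lambda\Phi(X)=\lambda^\mu e_\mu+\sum_{y<\mu}(\lambda^y-\lambda^{y+1})e_y=e_0+\sum_{y=1}^{\mu}\lambda^y(e_y-e_{y-1}).\tag{1}$$

The next lemma holds for all $k$ and $r$.

**Lemma 2.** Suppose the bias is at most $\epsilon$. Let $X$ be a uniformly random set of size $n\ge0$. For all $\lambda,\lambda'\in[0,1]$,
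$$\big|E\langle T_\lambda\phi(X),T_{\lambda'}\phi(X)\rangle-E\langle T_\lambda\Phi(X),T_{\lambda'}\Phi(X)\rangle\big|\le\epsilon .$$

**Proof:** See Appendix B. □

### 3.2 The Feature Is Determined Near the Minimum

For fixed $X$, the vector $T_\lambda\phi(X)$ is a polynomial in $\lambda$ of degree at most $D$. Let $\phi_j(X)$ be the sum of its coefficients of degree at most $j$. In particular, $\phi_j=\phi$ for $j\ge D$.

**Lemma 3.** Let $k=1$, and let the estimator be unbiased, normalized and size-free.

(i) If $X$ and $Y$ agree on all positions smaller than $j+r$, then $\phi_j(X)=\phi_j(Y)$.

(ii) For a uniformly random set $X$ of size $n\ge1$,
$$E\sum_{j\ge\min X}\|\phi(X)-\phi_j(X)\|^2\le 2r+2\sqrt{D/n}.$$

**Proof:** See Appendix C. □

The gap between the two smallest elements of $X$ is typically about $D/n$. For sparse data this is much larger than the bound in (ii). So $\phi(X)$ is nearly determined before the second element is reached.

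### 3.3 The Variance of an Unbiased Inner Product

**Theorem 1.** Let $k=1$, and let $\hat R$ be an unbiased, normalized, size-free inner product estimator. For any type, put $\gamma=ra/D+\sqrt{a/D}$. Then
$$E\big[(1-\hat R)\,I\big]\le8\sqrt\gamma\qquad\text{and}\qquad \mathrm{Var}(\hat R)\ge R(1-R)-16\sqrt\gamma .$$

**Proof:** See Appendix D. □

The estimator $I$ itself has variance $R(1-R)$, so the bound is sharp as $D\to\infty$.

For example, take $D=2^{64}$, $r=2^{20}$, and two sets with at most 4096 elements each. Then $\mathrm{Var}(\hat R)\ge R(1-R)-0.002$. Yet both sets are stored in full, and their samples determine $R$ exactly.

**Remark:** This is possible because the same feature map must also be unbiased on sets too large to store. If all sets were promised to have at most $r$ elements, there would be no obstruction.

## 4 A Strategy for Using the Deeper Samples

We now return to general $k$ and $r$, and allow a small bias.

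Fix an integer $m\ge1$. Give each position an independent uniform label in $\{1,\dots,m\}$. A *cell* consists of the positions with a given bin and label. Put the $km$ cells in a uniformly random order. Let $h(X)$ be the smallest element of $X$ in the first cell that meets $X$, and define
$$\hat R_m=\Pr\nolimits_h\big[h(\mathrm{sk}(X))=h(\mathrm{sk}(Y))\big].$$
This is an average of inner products of basis vectors. It is therefore a normalized, size-free inner product estimator.

**Lemma 4.** Put $\delta=2(1-1/m)^r$. The bias of $\hat R_m$ is at most $\delta$, and
$$\sqrt{E(\hat R_m-R)^2}\le\sqrt{\frac{R(1-R)}{km}}+\delta .$$

**Proof:** See Appendix E. □

For $m=1$ we get $\hat R_1=\hat R_{mat}$. So the ratio estimator of [12] is itself an inner product, in a large dimension. To obtain sparse features, one can average $t$ independent draws of $h$, which adds at most $1/(4t)$ to the MSE.

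## 5 Theoretical Analysis of the General Scheme

### 5.1 The Optimal Trade-off Between Bias and Error

The strategy of Sec. 4 is optimal up to a constant factor. From now on, features may be unnormalized and may use the set sizes.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $D\ge C_0N^3$ and $0\le\epsilon\le1$. Among inner product estimators with bias at most $\epsilon$, the smallest worst-case MSE is
$$\asymp\ \frac{\min\{r,\ \log(N+1/\epsilon)\}}{N}.$$
For $\epsilon=0$ this expression is read as $1/k$.

**Proof:** See Appendix H, which combines Lemmas 4, 5 and 6. □

For unbiased estimators, only the number of bins matters. With no restriction on the bias, the optimal error of bottom-$N$ sampling is of order $(\log N)/N$, against $1/N$ for one permutation hashing.

### 5.2 Small Bias Localizes the Features

**Lemma 5.** Let $L\ge1$ be an integer, and put
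$$n=\Big\lceil 2^{17}k\Big(11+\frac{r+\log k}{L}\Big)\Big\rceil .$$
Assume $D\ge nL$, and let $P$ consist of the first $\lfloor D/(512k)\rfloor$ positions of every bin. If the bias is at most $81^{-L-1}$, there is a function $A$ such that a uniformly random $n$-set $X$ satisfies
$$E\|\phi(X)-A(X\cap P)\|^2\le\tfrac1{16}.\tag{2}$$

**Proof:** See Appendix F. □

### 5.3 Localized Features Have Large Error

The error in (2) is a constant, far larger than the MSE that we want to bound. So we cannot simply replace $\phi$ by $A$. Instead we use positive semidefiniteness a second time. It prevents the remainder $\phi-A$ from cancelling the sampling noise in $A$.

**Lemma 6.** Let $n\ge200$, $D\ge2n^3$ and $|P|\le D/512$. If the bias is at most $10^{-3}$ and (2) holds, then the worst-case MSE is at least $2/n$.

**Proof:** See Appendix G. □

**Remark:** The random sets used to prove Theorem 2 have expected size $O(N+k\log k)$. We have not optimized the constants in Theorems 2 and 3, so these should be read as statements about rates.

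## 6 The Cosine Similarity

A linear solver applied to the original normalized data uses the kernel $\rho$. It is natural to ask whether sampled features can reproduce this kernel instead of $R$.

The samples contain enough information, because
$$\rho=\frac{f_1+f_2}{\sqrt{f_1f_2}}\cdot\frac{R}{1+R}.$$
Substitute $\hat R_U$ for $R$. By Lemma 1 and $R\le\min(f_1,f_2)/\max(f_1,f_2)$, the MSE is at most $\frac{(f_1+f_2)^2}{f_1f_2}\cdot\frac RN\le\frac4N$.

**Theorem 3.** There is an absolute constant $C_1$ such that, for all $k,r$ and $D\ge C_1N^9$, the smallest worst-case MSE of an inner product estimator of $\rho$ is $\asymp 1/\log^4(2N)$.

The theorem follows from the next two lemmas. For $N<2^{32}$, the upper bound is met by the zero estimator.

Call a possibly random rule $\sigma$ a *consistent sample of size $N$* if $\sigma(X)\subseteq X$, $|\sigma(X)|\le N$, and deleting an unsampled element of $X$ never changes $\sigma(X)$. Examples are the $(k,r)$ scheme and the set of minimizers of $N$ permutations, independent or not.

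**Lemma 7.** Let $J=16+\lceil3\log_2N\rceil$ and $D\ge9\cdot8^J$. Let $\sigma$ be a consistent sample of size $N$. Every inner product estimator of $\rho$ with features $\varphi(\sigma(X),|X|)$ has worst-case MSE at least $(72J^2)^{-2}$.

**Proof:** See Appendix I. □

**Lemma 8.** For $N\ge2^{32}$, the $(k,r)$ scheme admits an inner product estimator of $\rho$ with worst-case MSE $O(1/\log^4N)$.

**Proof:** See Appendix J. □

**Remark:** Root mean squared error $\delta$ thus requires $\exp(\Theta(\delta^{-1/2}))$ sampled nonzeros. Linear sketches such as feature hashing [16] escape this bound because they mix all the nonzeros instead of sampling them.

## 7 Conclusion

All ways of dividing a one permutation sample among bins allow the rate $1/N$. They differ sharply once the estimator must be an inner product. For resemblance, the rate $1/N$ then requires a bounded number of elements per bin, which is the design of one permutation hashing. For the cosine, no consistent sample achieves a polynomial rate. The leading constants in Theorems 2 and 3 remain open.

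## A Proof of Lemma 1

The case $f=1$ is trivial. Given $X\cup Y$, the set $U$ is fixed and $X\cap Y$ is a uniformly random $a$-subset of $X\cup Y$. The hypergeometric mean and variance give $E\hat R_U=R$ and
$$\mathrm{Var}(\hat R_U)=R(1-R)\,\frac{E(f/|U|)-1}{f-1}.$$

Let $n_j$ be the number of elements of $X\cup Y$ in bin $j$, so that $|U|=\sum_j\min(n_j,r)$. By Cauchy–Schwarz,
$$\frac{f^2}{|U|}\le\sum_{j:\,n_j>0}\frac{n_j^2}{\min(n_j,r)}\le\sum_j n_j\Big(1+\frac{n_j-1}{r}\Big).$$
Two distinct elements share a bin with probability at most $1/k$, so $E\sum_jn_j(n_j-1)\le f(f-1)/k$. Hence $E(f/|U|)\le1+(f-1)/N$, which gives the variance bound.

## B Proof of Lemma 2

Take $X$, $W_\lambda$ and $W'_{\lambda'}$ independent. The two expectations in the lemma equal
$$E\langle\phi(X\cup W_\lambda),\phi(X\cup W'_{\lambda'})\rangle\quad\text{and}\quad E\langle\Phi(X\cup W_\lambda),\Phi(X\cup W'_{\lambda'})\rangle .$$
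The law of this pair of sets is invariant under permutations of $\Omega$. Given its type, the pair is therefore uniform. If either set is empty, both inner products vanish. Otherwise the second has conditional mean $R$, and the first has conditional mean within $\epsilon$ of $R$.

## C Proof of Lemma 3

(i) If $j+r\ge D$, then $X=Y$. Otherwise, write
$$T_\lambda\phi(X)-T_\lambda\phi(Y)=\sum_{W\subseteq\Omega}\lambda^{D-|W|}(1-\lambda)^{|W|}\big(\phi(X\cup W)-\phi(Y\cup W)\big).$$
If $W$ contains at least $r$ of the first $j+r$ positions, then $X\cup W$ and $Y\cup W$ have the same sample, and the term vanishes. Every other $W$ omits at least $j+1$ positions. So the sum is divisible by $\lambda^{j+1}$. This argument also allows $Y=\emptyset$.

(ii) With $\epsilon=0$, Lemma 2 is an identity between polynomials in $\lambda$ and $\lambda'$. Put $\mu=\min X$. By (1), the coefficients of $T_\lambda\Phi(X)$ of degree at most $j$ sum to $e_{\min(j,\mu)}$. Comparing coefficients gives, for every size $n\ge0$,
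$$E\langle\phi_i(X),\phi_j(X)\rangle=E\langle e_{\min(i,\mu)},e_{\min(j,\mu)}\rangle .\tag{3}$$

For $n=0$, equation (3) says that the vectors $v_j=\phi_j(\emptyset)$, $0\le j<D$, are orthonormal. For $n\ge1$, it gives $E\|\phi(X)-\phi_j(X)\|^2=2\Pr(\mu>j)$. Summing over $j$,
$$E\sum_{j\ge0}\|\phi(X)-\phi_j(X)\|^2=2E\mu .\tag{4}$$

Let $t=\max(\mu-r+1,0)$, so that $t\le\mu$. For $j<t$, part (i) gives $\phi_j(X)=v_j$. Since $\|\phi(X)\|=1$,
$$\sum_{j<t}\|\phi(X)-v_j\|^2=2t-2\Big\langle\phi(X),\sum_{j<t}v_j\Big\rangle\ge2t-2\sqrt t\ge2\mu-2r-2\sqrt\mu .$$
Subtracting this from (4), the terms with $j\ge\mu$ contribute at most $2r+2E\sqrt\mu$. Finally, $E\mu=(D-n)/(n+1)\le D/n$, so $E\sqrt\mu\le\sqrt{D/n}$.

## D Proof of Theorem 1

We may assume $a\ge1$ and $\gamma\le1$, since otherwise both claims are trivial. As $I$ is a function of $(X,Y)$, we have $E[(1-\hat R)I]=E[(1-K)I]$.

Let $\mu=\min(X\cup Y)$. Let $\Delta$ be the difference between the two smallest elements of $X\cup Y$, with $\Delta=\infty$ if $f=1$. For $f\ge2$, the gaps of a uniformly random set are exchangeable, so $\Delta-1$ has the same law as $\mu$. Each finite value of $\Delta$ therefore has probability at most $f/D$. Also $\Pr(I=1\mid X\cup Y)=a/f$. Hence, for every integer $w\ge1$,
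$$\Pr(I=1,\ \Delta<w+r)\le(w+r-1)\,a/D .$$
On this event we use the bound $1-K\le2$.

Now suppose $I=1$ and $\Delta\ge w+r$. Lemma 3(i) gives $\phi_j(X)=\phi_j(Y)$ for $\mu\le j<\mu+w$. For each such $j$,
$$1-K=\tfrac12\|\phi(X)-\phi(Y)\|^2\le\|\phi(X)-\phi_j(X)\|^2+\|\phi(Y)-\phi_j(Y)\|^2 .$$
Average over these $w$ values of $j$, and apply Lemma 3(ii) with $f_1,f_2\ge a$. This yields
$$E[(1-K)I]\le\frac4w\Big(r+\sqrt{D/a}\Big)+\frac{2(w+r-1)a}{D}.$$
Note that $r+\sqrt{D/a}=\gamma D/a$. With $w=\lceil\sqrt{2\gamma}\,D/a\rceil$, the right side is at most $4\sqrt{2\gamma}+2\gamma\le8\sqrt\gamma$.

It follows that $\mathrm{Cov}(\hat R,I)\ge R(1-R)-8\sqrt\gamma$. Therefore
$$\mathrm{Var}(\hat R)\ge2\,\mathrm{Cov}(\hat R,I)-\mathrm{Var}(I)\ge R(1-R)-16\sqrt\gamma .$$

## E Proof of Lemma 4

We compare $\hat R_m$ with $R^*=\Pr_h[h(X)=h(Y)]$, which uses the full sets.

The map $h$ selects the minimum in a linear order on $\Omega$. So $h(X)=h(Y)$ exactly when $h(X\cup Y)\in X\cap Y$. Given the labels, the probability of this event is the fraction of cells meeting $X\cup Y$ in which the smallest element of $X\cup Y$ lies in $X\cap Y$.

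Two elements share a cell with probability at most $1/(km)$. Appendix A applies with $r=1$ and cells in place of bins. It shows that this fraction has mean $R$ and variance at most $R(1-R)/(km)$. Averaging over the labels gives the same two conclusions for $R^*$.

Next fix $X$, and note that $h(X)=h(\mathrm{sk}(X))$ whenever $h(X)\in\mathrm{sk}(X)$. Condition on the order of the cells and on the first cell that meets $X$. Say it has bin $j$ and label $l$, and that $X$ has $s$ elements in bin $j$.

The labels of these $s$ elements are independent and uniform on the $m'\le m$ labels whose cells do not come earlier, conditioned on $l$ occurring. Put $q=1-1/m'$. If $s\le r$, then $h(X)\in\mathrm{sk}(X)$. If $s>r$, this fails with probability
$$\frac{q^r(1-q^{s-r})}{1-q^s}\le(1-1/m)^r .$$
The same holds for $Y$. Hence $|\hat R_m-R^*|\le\delta$ always, and both claims follow.

## F Proof of Lemma 5

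We first approximate $\phi(X)$ using only heavily padded sets. Let
$$Q(x)=\sum_{i<L}\binom{2L}{i}x^i(1-x)^{2L-i}=1-\sum_{s=L}^{2L}c_sx^s .$$
Its coefficients satisfy $1+\sum_s|c_s|\le\sum_i\binom{2L}i2^{2L-i}=9^L$. On $[0,1]$ we have $Q(x)=\Pr(\mathrm{Bin}(2L,x)<L)$. So $Q$ is decreasing, and $0\le Q(x)\le2(1-x)$ by Markov's inequality.

Put $\theta=n/(32D)$, $\lambda_s=e^{-\theta s}$ and $g(y)=Q(e^{-\theta y})$. Then $g$ increases from $g(0)=0$, and $g(y)\le2\theta y$. With $\mu=\min X$, equation (1) gives
$$\Big\|\Phi(X)-\sum_sc_sT_{\lambda_s}\Phi(X)\Big\|^2=g(\mu)^2+\sum_{y<\mu}\big(g(y+1)-g(y)\big)^2\le2g(\mu)^2\le8\theta^2\mu^2 .$$
Since $\Pr(\mu>t)\le e^{-nt/D}$ for $t\ge0$, we have $E\mu^2\le2D^2/n^2$. Expanding the square and applying Lemma 2,
$$E\Big\|\phi(X)-\sum_sc_sT_{\lambda_s}\phi(X)\Big\|^2\le\frac1{64}+81^L\cdot81^{-L-1}<\frac1{32}.\tag{5}$$

We next show that each padded term is nearly a function of $X\cap P$. Fix $s\in[L,2L]$ and write $W=W_{\lambda_s}$. Let $F$ be the event that $W\cap P$ has at least $r$ elements in every bin.

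On $F$, the sample of $X\cup W$ is determined by $(X\cup W)\cap P$. For fixed $X$, the count $|(X\cup W)\setminus P|$ is independent of $W\cap P$, and its law depends only on $|X\setminus P|=n-|X\cap P|$. Thus
$$A_s:=E_W\big[\phi(X\cup W)1_F\big]$$
is a function of $X\cap P$. By Cauchy–Schwarz and the bound on the bias,
$$E\|T_{\lambda_s}\phi(X)-A_s\|^2\le\Pr(F^c)\,E\|\phi(X\cup W)\|^2\le2\Pr(F^c).$$

Each bin contains $\ell\ge D/(1024k)$ positions of $P$. Because $\theta L\le1$, each of them lies in $W$ with probability $p\ge1-e^{-\theta L}\ge\theta L/2$. Markov's inequality applied to $2^{-\mathrm{Bin}(\ell,p)}$ gives
$$\Pr(F^c)\le k2^r(1-p/2)^\ell\le k2^r\exp\Big(-\frac{nL}{2^{17}k}\Big)\le e^{-11L}.$$

Set $A=\sum_sc_sA_s$. By (5) and the triangle inequality,
$$\sqrt{E\|\phi(X)-A(X\cap P)\|^2}\le32^{-1/2}+9^L\sqrt2\,e^{-11L/2}<\tfrac14 .$$

## G Proof of Lemma 6

Let $\epsilon\le10^{-3}$ be the bias. Put $\tau=|P|/D$ and $\beta=2n^2/D\le1/n$. For a tuple $x\in\Omega^n$, write $\phi(x)$ for $\phi(\{x_1,\dots,x_n\})$, and extend $K$ and $R$ to tuples in the same way. Each pair of tuples to which we apply the bias bound has a permutation invariant law, so its pair of sets is uniform given its type.

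**An orthogonal decomposition.** Consider functions on $\Omega$ with the uniform measure. Let $\Pi_0$ replace a function by its mean. Let $\Gamma$ keep the values on $P$ and replace the other values by their mean. Then $\Pi_0$, $\Pi_1=\Gamma-\Pi_0$ and $\Pi_2=\mathrm{Id}-\Gamma$ are mutually orthogonal projections that sum to the identity.

For uniform $x\in\Omega^n$, let $w_{ij}\ge0$ be the sum of $E\|(\Pi_{\alpha_1}\otimes\cdots\otimes\Pi_{\alpha_n})\phi(x)\|^2$ over all $\alpha\in\{0,1,2\}^n$ with $i$ ones and $j$ twos.

Obtain $x'$ from $x$ by redrawing each coordinate that lies outside $P$ uniformly from $\Omega\setminus P$. Then
$$\eta:=\sum_{i\ge0,\ j\ge1}w_{ij}=E\|\phi(x)-\Gamma^{\otimes n}\phi(x)\|^2=\tfrac12E\|\phi(x)-\phi(x')\|^2 .$$
If neither tuple has a repeated entry, they form $n$-sets with the same intersection with $P$. By (2), this event contributes at most $1/8$ to $\eta$.

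By symmetry, the complementary event $H$ contributes at most $2E[\|\phi(x)\|^21_H]$. The tuple $x$ has a repeat with probability at most $n^2/(2D)$. Given any $x$ without a repeat, $x'$ has one with probability at most $n^2/D$. Given the pattern of repeats in $x$, the mean of $\|\phi(x)\|^2$ is at most 2. Therefore
$$\eta\le\tfrac18+3\beta .\tag{6}$$

**A perturbation inside $P$.** For $u,v\in\Omega$, define
$$\nu(u,v)=\frac{1\{u=v\}}{2D}+\frac1{2D^2},\qquad \dot\nu(u,v)=\frac{1\{u=v\in P\}}{D}+\frac{1\{u,v\notin P\}}{(1-\tau)D^2}-\frac1{D^2}.$$
These are the matrices of the bilinear forms of $\Pi_0+\frac12\Pi_1+\frac12\Pi_2$ and of $\Pi_1$. Consequently
$$G(t):=\sum_{x,y\in\Omega^n}K(x,y)\prod_{l=1}^n(\nu+t\dot\nu)(x_l,y_l)=\sum_{i,j}w_{ij}\big(\tfrac12+t\big)^i2^{-j}.$$
All $w_{ij}$ are nonnegative, and those with $j\ge1$ contribute at most $\eta/2$ to $G(0)$. Hence
$$G'(0)\ge2\sum_{i\ge1}w_{i0}2^{-i}\ge2\big(G(0)-w_{00}\big)-\eta .\tag{7}$$

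Now draw $(x,y)$ from $\nu^{\otimes n}$. Each $y_l$ is a copy of $x_l$ with probability $1/2$, and a fresh uniform draw otherwise. Let $b$ be the fraction of copies. Except with probability $\beta$, all the independent draws are distinct, and then $R(x,y)=b/(2-b)$. This function of $b$ is convex and 2-Lipschitz on $[0,1]$, so
$$ER\ge\tfrac13-\beta,\qquad E\big(R-\tfrac13\big)^2\le\tfrac1n+\beta\le\tfrac2n .\tag{8}$$

Thus $G(0)=EK\ge\frac13-\beta-\epsilon$. Moreover, $w_{00}$ is the mean of $K$ on two independent tuples, so $w_{00}\le\beta+\epsilon$. Equations (6) and (7) now give
$$G'(0)\ge\tfrac{13}{24}-7\beta-4\epsilon>\tfrac12 .$$

**The variance bound.** Let $\zeta=\dot\nu/\nu$ and $Z=\sum_l\zeta(x_l,y_l)$. Differentiating the definition of $G$ gives $G'(0)=E[KZ]$. The summands of $Z$ are independent, and they have mean zero because $\dot\nu$ sums to zero.

If $u\in P$ or $v\in P$, then $|\zeta(u,v)|\le2$, and this case has probability at most $2\tau$. Otherwise $|\zeta(u,v)|\le2\tau/(1-\tau)\le4\tau$. Hence $EZ^2\le n(8\tau+16\tau^2)\le n/32$. By Cauchy–Schwarz,
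$$E\big(K-\tfrac13\big)^2\ge\frac{G'(0)^2}{EZ^2}\ge\frac8n .$$
Together with (8), this gives $\sqrt{E(K-R)^2}\ge\sqrt{8/n}-\sqrt{2/n}=\sqrt{2/n}$. Since $E(K-R)^2$ is an average of MSEs over types, some type has MSE at least $2/n$.

## H Proof of Theorem 2

Write $\Lambda=\log(N+1/\epsilon)$, and note that $\Lambda\ge\max(\log2,\log k)$. Throughout, $1/0$ is read as $\infty$.

**Upper bound.** Let $\epsilon'=\min(\epsilon,1/N)$. Apply Lemma 4 with $m=\max\{1,\lfloor r/\log(2/\epsilon')\rfloor\}$. If $m=1$, then $\delta=0$. Otherwise $\delta\le2e^{-r/m}\le\epsilon'$. So the bias is at most $\epsilon$.

Since $\log(2/\epsilon')\le2\Lambda$, we have $1/(km)\le4\min(r,\Lambda)/N$. Also $\delta^2\le1/N^2$. Hence the worst-case MSE is $O(\min(r,\Lambda)/N)$.

**Lower bound.** Consider an estimator with bias at most $\epsilon$ and worst-case MSE $V$. Put $\epsilon_1=81^{-2}N^{-1/4}$.

Suppose first that $\epsilon>\epsilon_1$ and $V>\epsilon_1^2$. Then $\Lambda=O(\sqrt N)$, so $V>81^{-4}N^{-1/2}$ is at least a constant times $\Lambda/N$.

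In every other case, the bias is at most $\epsilon_2=\min(\epsilon,\epsilon_1)$, because it never exceeds $\sqrt V$. Take
$$L=\min\big\{r+\lceil\log k\rceil,\ \lfloor\log_{81}(1/\epsilon_2)\rfloor-1\big\}.$$
Then $L\ge1$ and $\epsilon_2\le81^{-L-1}$. Since $N+1/\epsilon\le\epsilon_2^{-5}$, the second entry of the minimum is at least a constant times $\Lambda$. Therefore $(r+\log k)/L=O(\max(1,r/\Lambda))$, and the integer $n$ of Lemma 5 satisfies
$$n=O\big(N/\min(r,\Lambda)\big).$$
In particular, $n$ and $L$ are both $O(N)$. For large enough $C_0$, Lemmas 5 and 6 apply and give $V\ge2/n$.

## I Proof of Lemma 7

Let $\epsilon^2$ be the worst-case MSE. We may assume $\epsilon\le1$. Put $n=2^J$ and $\beta=9n^2/D\le1/n$. Among at most $3n$ independent uniform draws from $\Omega$, a coincidence has probability at most $\beta$.

For a tuple $x$, write $\varphi(x)$ for the random feature vector of its set of entries. For uniform $x\in\Omega^s$, define
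$$F_s(u)=\sqrt s\,\big(E_x[\varphi(x)\mid x_1=u]-E_x\varphi(x)\big),$$
where $E_x$ keeps $(\sigma,\varphi)$ fixed. The norms $\|F_s\|_p=(E\|F_s(u)\|^p)^{1/p}$ average over both $u$ and $(\sigma,\varphi)$. We show that $F_1$ is large, that $F_n$ is small, and that doubling $s$ changes $F_s$ very little.

**$F_1$ is large.** We have $|t-1|\le|t^2-1|$ for $t\ge0$, so $E\|\varphi(u)\|\ge1-\epsilon$. Also, $E\|E_u\varphi(u)\|^2$ is the mean estimate for two independent singletons, which is at most $\epsilon+\beta$. Thus
$$\|F_1\|_1\ge1-2\sqrt{\epsilon+\beta}.$$

**$F_n$ is small.** Obtain $x'$ from $x\in\Omega^n$ by redrawing $x_1$. Suppose there is no coincidence, and neither tuple has its first entry in its sample. Then consistency gives $\varphi(x)=\varphi(x')$. By symmetry of the coordinates, the remaining event has probability at most $\beta+2N/n\le3N/n$.

The MSE bound for identical sets gives $E\|\varphi(x)\|^4\le(1+\epsilon)^2\le4$. By Hölder's inequality and $n\ge2^{16}N^3$,
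$$\|F_n\|_1\le\sqrt n\,E\|\varphi(x)-\varphi(x')\|\le3\sqrt n\,(3N/n)^{3/4}<\tfrac12 .$$

**Doubling.** Let $s<n$, and let $x,z,z'\in\Omega^s$ be independent and uniform. Put $\chi(x)=\varphi(x)-\sqrt2\,E_z\varphi(x,z)$. Then
$$E\|\chi\|^2=E\|\varphi(x)\|^2-2\sqrt2\,E\langle\varphi(x),\varphi(x,z)\rangle+2E\langle\varphi(x,z),\varphi(x,z')\rangle .$$
Without coincidences, the three true cosines are $1$, $1/\sqrt2$ and $1/2$. For these values the right side vanishes. Hence $E\|\chi\|^2\le6(\epsilon+\beta)$.

The $s$ functions $E_x[\chi\mid x_i]-E_x\chi$ are projections of $\chi$ onto orthogonal subspaces, and they have equal norms by symmetry. Multiplying the first of them by $\sqrt s$ gives $F_s-F_{2s}$. Therefore
$$\|F_s-F_{2s}\|_1\le\|F_s-F_{2s}\|_2\le\sqrt{6(\epsilon+\beta)} .$$

Summing over $s=1,2,4,\dots,n/2$, we obtain
$$\tfrac12\le(2+\sqrt6\,J)\sqrt{\epsilon+\beta}\le3J\sqrt{\epsilon+\beta}.$$
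Since $J\ge16$, we have $\beta\le2^{-J}\le1/(72J^2)$. It follows that $\epsilon\ge1/(72J^2)$.

## J Proof of Lemma 8

The construction concatenates normalized subsamples taken at many rates, with weights that vary slowly with the set size.

**The features.** Let $J=\lfloor(\log_2N)/16\rfloor\ge2$ and $M=2^J$. Order the positions first by their offset within the bin, and then by bin number. For $i\in\mathbb Z$, let $P_i$ be the first $\min(D,\lceil2^{-i}D\rceil)$ positions in this order. Let $u_i(X)$ be the indicator vector of $\mathrm{sk}(X)\cap P_i$ scaled to unit length, or zero if that set is empty.

Put $b(t)=\sqrt{2/J}\,|\sin(\pi t/J)|$ for $J\le t\le2J$, and $b(t)=0$ elsewhere. Then $\sum_{i\in\mathbb Z}b(t-i)^2=1$ for every real $t$. The feature vector of $X$ is
$$\bigoplus_i b(\log_2|X|-i)\,u_i(X).$$
With $t_1=\log_2f_1$ and $t_2=\log_2f_2$, the estimator is
$$\hat\rho=\sum_i\alpha_i\langle u_i(X),u_i(Y)\rangle,\qquad\alpha_i=b(t_1-i)\,b(t_2-i)\ge0 .$$

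**The weights.** Let $d=|t_1-t_2|$. The function $b$ is Lipschitz with constant $\sqrt2\,\pi J^{-3/2}$, and the sum of squares below has at most $2J$ nonzero terms. Hence
$$0\le1-\sum_i\alpha_i=\tfrac12\sum_i\big(b(t_1-i)-b(t_2-i)\big)^2\le\frac{2\pi^2d^2}{J^2}.$$
Since $\rho\le2^{-d/2}$, this gives
$$\rho\Big(1-\sum_i\alpha_i\Big)=O(J^{-2}).\tag{9}$$

**The subsamples.** Fix $i$ with $\alpha_i>0$, so that $2^{-i}f_1$ and $2^{-i}f_2$ lie in $[M,M^2]$. Let $p=|P_i|/D$. Either $p=1$ and $i\le0$, or $2^{-i}\le p\le2^{1-i}$. In both cases $pf_1,pf_2\le2N^{1/8}$.

The set $P_i$ meets each bin in an initial segment. So $\mathrm{sk}(X)\cap P_i=X\cap P_i$ unless some bin contains more than $r$ elements of $X\cap P_i$. By Markov's inequality, this has probability at most $pf_1/r$. By counting pairs of positions of $P_i$ in a common bin, it also has probability at most $(pf_1)^2/k$. As $\max(k,r)\ge\sqrt N$, the probability is $O(N^{-1/4})$. The same holds for $Y$.

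If $p=1$, the cosine of $X\cap P_i$ and $Y\cap P_i$ is exactly $\rho$. Otherwise $pf_1,pf_2\ge M$. The counts $|X\cap P_i|$, $|Y\cap P_i|$ and $|X\cap Y\cap P_i|$ are hypergeometric, with means $pf_1$, $pf_2$, $pa$ and variances at most their means. By Chebyshev's inequality, except with probability $3M^{-1/2}$, their deviations are at most $M^{-1/4}$ times $pf_1$, $pf_2$ and $p\sqrt{f_1f_2}$, respectively. The cosine of the subsamples is then $\rho+O(M^{-1/4})$.

Since $\langle u_i(X),u_i(Y)\rangle$ always lies in $[0,1]$, we conclude that
$$E\big(\langle u_i(X),u_i(Y)\rangle-\rho\big)^2=O(M^{-1/2}).$$
Combining this with (9) and $\sum_i\alpha_i\le1$ gives
$$\sqrt{E(\hat\rho-\rho)^2}=O(M^{-1/4}+J^{-2})=O(1/\log^2N).$$
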